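# Learning to Collaborate in Markov Decision Processes: A Proof with One Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Radanovic, Devidze, Parkes and Singla (2019) study two agents that share a reward in a Markov decision process (MDP). The second agent changes its policy by $O(T^{-\alpha})$ in each of $T$ episodes. Their main theorem states that the first agent, running the algorithm ExpDRBias, has regret $O(T^{\max\{1-3\alpha/7,\,1/4\}})$, and that the joint return is near-optimal in smooth MDPs.

We give a short, self-contained proof for the same algorithm, parameters and regularizers, with the same dependence on the mixing time. The algorithm's policy is an average over windows, and we take the matching average of potentials. The regret bound then follows from a one-step inequality and one summation by parts.

## 1. Introduction

An artificial assistant cannot expect the habits of its user to stay fixed. A person handles an assistive robot differently after a month than on the first day, so a policy tuned to the early behavior goes stale. The assistant has to keep learning, even though it does not know how its partner learns.

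Radanovic et al. (2019) model this with two agents, $\mathcal A_1$ and $\mathcal A_2$, acting in a known MDP. In every episode:

(i) each agent fixes a policy without seeing the other's choice;

(ii) the two policies are run together and earn a common reward;

(iii) $\mathcal A_1$ is shown the policy that $\mathcal A_2$ used.

The only restriction on $\mathcal A_2$ is that its policy moves slowly. Their main result (their Theorem 2) shows that ExpDRBias, an algorithm whose own policy also moves slowly, has sublinear regret. This paper simplifies the proof of that result.

### 1.1 Overview of the Proof

The original proof regroups the regret into overlapping runs of optimistic follow the regularized leader (OFTRL), with separate cases for runs cut off by either end of the horizon. On each run it freezes a stationary distribution, applies the regret bound of Syrgkanis et al. (2015), and controls the freezing error by a triple sum. It bounds the change in the $Q$-values by comparing two infinite series of transient state distributions. The argument takes seventeen lemmas, in addition to the imported OFTRL results.

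We keep three of its ingredients: the performance difference identity, the observation that slowly moving policies have predictable $Q$-values, and the smoothness argument. Two changes replace the rest.

**One potential.** We never follow an individual run of OFTRL. Instead we average a potential over all windows that end at the current episode. When a new episode arrives, every window becomes the next longer one, so only the shortest and the longest need attention. This gives a single inequality that holds in every episode. Summing it by parts accounts for the changing transitions.

**Values modulo constants.** Neither the algorithm nor the regret notices a constant added to the $Q$-values. Modulo constants, the Bellman equation is a contraction. Both the size of the $Q$-values and their sensitivity to the policies can therefore be read off from that equation.

**Contributions.** We prove both statements of the main theorem from three elementary lemmas, and we import no regret bound or perturbation theorem. The complete proof is Section 5 together with Appendices B–D. Section 6 shows that the exponent is exact for this algorithm and that the mixing assumption can be weakened. The tools are standard and are credited in Section 7; our contribution is the argument built on the window-averaged potential.

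## 2. The Setting

The MDP consists of:

- a finite state set $S$ and finite action sets $A_1,A_2$;
- rewards $r(s,a,b)\in[0,1]$ for $s\in S$, $a\in A_1$, $b\in A_2$;
- next-state distributions $P(s,a,b)$ and an initial distribution $\nu$.

We write $\pi$ for a stationary randomized policy of $\mathcal A_1$ and $\sigma$ for one of $\mathcal A_2$. In episode $t\le T$ the agents use $\pi_t$ and $\sigma_t$. Our bounds hold for every realized sequence, so $\mathcal A_2$ may adapt to $\mathcal A_1$.

For an array $f(s,a,b)$, such as $r$ or $P$, policy subscripts denote averaging:
$$f_\sigma(s,a)=\sum_b\sigma(s,b)f(s,a,b),\qquad f_{\pi,\sigma}(s)=\sum_a\pi(s,a)f_\sigma(s,a).$$
The row-wise dot product of two $S\times A_1$ matrices is written $\langle\cdot,\cdot\rangle$ and is a column vector indexed by $S$. State distributions are row vectors. Scalars are added to arrays entrywise, and vector inequalities are entrywise.

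### 2.1 Objective

An episode lasts $M$ rounds and has return
$$V(\pi,\sigma)=\frac1M\sum_{m=0}^{M-1}\nu P_{\pi,\sigma}^m\,r_{\pi,\sigma}.$$
We compare $\bar V=\frac1T\sum_{t=1}^TV(\pi_t,\sigma_t)$ with $\mathrm{OPT}=\max_{\pi,\sigma}V(\pi,\sigma)$.

### 2.2 Change Magnitudes and Influence

For differences of policies or of transition matrices, $\|\cdot\|$ is the largest $\ell_1$ norm of a row. The *change magnitudes* of the agents and the *influence* of $\mathcal A_2$ are
$$\rho_1=\max_{t>1}\|\pi_t-\pi_{t-1}\|,\qquad \rho_2=\max_{t>1}\|\sigma_t-\sigma_{t-1}\|,\qquad I_2=\sup_{\pi,\ \sigma\ne\sigma'}\frac{\|P_{\pi,\sigma}-P_{\pi,\sigma'}\|}{\|\sigma-\sigma'\|}.$$
The triangle inequality gives $I_2\le1$.

### 2.3 Mixing and $Q$-values

As in Radanovic et al. (2019), there is a mixing time $\omega$ such that, for all policy pairs and all state distributions $p,p'$,
$$\|(p-p')P_{\pi,\sigma}\|_1\le\gamma\|p-p'\|_1,\qquad\gamma=e^{-1/\omega}.\tag{1}$$
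Put $H=1/(1-\gamma)$, so that $1\le H\le1+\omega$.

Each pair $(\pi,\sigma)$ has a unique stationary distribution $d_{\pi,\sigma}$ and an average reward $\eta=\eta(\pi,\sigma)=d_{\pi,\sigma}r_{\pi,\sigma}$. Its values are
$$h=\sum_{m\ge0}\big(P_{\pi,\sigma}^mr_{\pi,\sigma}-\eta\big),\qquad q(s,a,b)=r(s,a,b)-\eta+P(s,a,b)h,\qquad Q=q_\sigma.$$
Thus $Q(s,a)$ is the expected total reward in excess of $\eta$ when $\mathcal A_1$ starts with action $a$ in state $s$. The Bellman equation reads
$$h=r_{\pi,\sigma}-\eta+P_{\pi,\sigma}h=q_{\pi,\sigma}=\langle\pi,Q\rangle.\tag{2}$$
We write $h_t$ and $Q_t$ for the values of $(\pi_t,\sigma_t)$.

We measure a real array by half its span, taken over all entries:
$$\|x\|_*=\tfrac12(\max x-\min x).$$
This is a seminorm, equal to the sup-norm distance from $x$ to the constants. It does not increase when we average entries or pass to a row. For probability vectors $p,p'$, the difference $p-p'$ annihilates constants, so
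$$|(p-p')\cdot x|\le\|p-p'\|_1\,\|x\|_*.\tag{3}$$

The following lemma contains all the estimates that we need from (1).

**Lemma 1.** *Let $(\pi,\sigma)$ have values $h,Q$, and let $(\pi',\sigma')$ have values $h',Q'$. Then:*

*(a) $\|h\|_*\le H/2$ and $\|Q\|_*\le H$;*

*(b) $\|Q-Q'\|_*\le2H^2\big(\|\pi-\pi'\|+\|\sigma-\sigma'\|\big)$;*

*(c) $\|d_{\pi,\sigma}-d_{\pi,\sigma'}\|_1\le HI_2\|\sigma-\sigma'\|$.*

*Proof.* See Appendix B. ∎

## 3. Smoothness and Regret

**Smoothness.** Let $\lambda,\mu\ge0$. The MDP is *$(\lambda,\mu)$-smooth* if some pair $(\pi^*,\sigma^*)$ with the maximal average reward $\eta^*$ satisfies
$$\eta(\pi^*,\sigma)\ge\lambda\eta^*-\mu\,\eta(\pi,\sigma)\qquad\text{for all }\pi,\sigma.$$

**Regret.** The regret of $\mathcal A_1$ is
$$R(T)=\sup_\pi\sum_{t=1}^T\big[\eta(\pi,\sigma_t)-\eta(\pi_t,\sigma_t)\big].$$

**From Regret to Return.** Smoothness turns a regret bound into a return bound. The next statement is Lemma 1 of Radanovic et al. (2019) with its last term halved.

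**Lemma 2.** *In a $(\lambda,\mu)$-smooth MDP,*
$$\bar V\ge\frac{\lambda}{1+\mu}\mathrm{OPT}-\frac{R(T)}{(1+\mu)T}-\Big(1+\frac\lambda{1+\mu}\Big)\frac HM.$$

*Proof.* See Appendix C. ∎

## 4. The Learning Algorithm

Let $\mathcal R$ be a continuous function on the probability simplex over $A_1$ that is 1-strongly convex with respect to $\|\cdot\|_1$. Subtracting a constant, we may assume $\min\mathcal R=0$. Put $\Delta=\max\mathcal R$. For a learning rate $\epsilon>0$ and $x\in\mathbb R^{A_1}$, define
$$W(x)=\arg\max_w\big\{w\cdot x-\mathcal R(w)/\epsilon\big\},$$
where $w$ ranges over the simplex. On matrices, $W$ acts row by row.

Radanovic et al. print the regularizer with a plus sign. They specify and analyze the update as the OFTRL rule of Syrgkanis et al. (2015), in which it is subtracted, and we use that sign.

Set $Q_k=0$ for $k\le0$, and denote the sum over the window of length $\tau$ before episode $t$ by
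$$X_{t,\tau}=Q_{t-\tau}+\dots+Q_{t-1}.$$
Given an integer $\Gamma\ge1$, **ExpDRBias** plays
$$\pi_t=\frac1\Gamma\sum_{\tau=1}^\Gamma W\big(X_{t,\tau}+Q_{t-1}\big).\tag{4}$$
The extra copy of $Q_{t-1}$ serves as a prediction of $Q_t$. Formula (4) includes the initial policy $\pi_1=W(0)$.

## 5. Analysis of ExpDRBias

### 5.1 Properties of a Single Update

For a probability vector $u$ over $A_1$, define
$$\Phi_u(x)=\max_w\big\{(w-u)\cdot x-\mathcal R(w)/\epsilon\big\}.$$
The maximum is attained at $W(x)$. In part (c) below, $x$ stands for past rewards, $y$ for a prediction, and $z$ for the reward that actually arrives.

**Lemma 3.** *For all $x,y,z\in\mathbb R^{A_1}$:*

*(a) $\Phi_u(x)\ge-\Delta/\epsilon$ and $|\Phi_u(x)|\le2\|x\|_*$;*

*(b) $\|W(x)-W(y)\|_1\le\epsilon\|x-y\|_*$;*

*(c) $\big(u-W(x+y)\big)\cdot z\le\Phi_u(x)-\Phi_u(x+z)+\epsilon\|z-y\|_*^2$.*

*Proof.* See Appendix D. ∎

### 5.2 Change Magnitudes of Policies and $Q$-values

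From episode $t$ to episode $t+1$, the $\tau$-th argument of $W$ in (4) changes by $2Q_t-Q_{t-1}-Q_{t-\tau}$. By Lemma 1(a), this change has seminorm at most $4H$. Lemma 3(b) and then Lemma 1(b) give
$$\rho_1\le4H\epsilon,\qquad\|Q_t-Q_{t-1}\|_*\le2H^2(4H\epsilon+\rho_2)\quad(t\ge2).\tag{5}$$
For $t=1$ we have $\|Q_1-Q_0\|_*\le H$.

### 5.3 The Potential and the Main Results

We first bound the regret for arbitrary parameters.

**Theorem 1.** *For every $\epsilon>0$ and every integer $\Gamma\ge1$, ExpDRBias satisfies*
$$R(T)\le\frac\Delta\epsilon+\epsilon H^2+T\left[\frac{\Delta/\epsilon+2H}{\Gamma}+4\epsilon H^4(4H\epsilon+\rho_2)^2+2H^2I_2\,\rho_2\,\Gamma\right].$$

*Proof.* Fix a comparator $\pi$ and put $d_t=d_{\pi,\sigma_t}$. By the definition of $Q_t$ and by (2),
$$\langle\pi-\pi_t,Q_t\rangle=r_{\pi,\sigma_t}-\eta(\pi_t,\sigma_t)+P_{\pi,\sigma_t}h_t-h_t.$$
Multiplying by $d_t$ cancels the last two terms and gives the performance difference identity
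$$\eta(\pi,\sigma_t)-\eta(\pi_t,\sigma_t)=d_t\langle\pi-\pi_t,Q_t\rangle.\tag{6}$$

For a matrix $X$, let $\Phi(X)$ be the column vector with entries $\Phi_{\pi(s)}(X(s))$. Our potential is
$$\Psi_t=\frac1\Gamma\sum_{\tau=1}^\Gamma\Phi(X_{t,\tau}),\qquad 1\le t\le T+1.$$
Since $\|X_{t,\tau}\|_*\le H\tau$, Lemma 3(a) gives $\Psi_t\ge-\Delta/\epsilon$ and $|\Psi_t|\le2H\Gamma$. It also gives $\Psi_1=\Phi(0)=0$.

Adding $Q_t$ turns each window into the next longer one: $X_{t,\tau}+Q_t=X_{t+1,\tau+1}$. Hence, using Lemma 3(a) again,
$$\frac1\Gamma\sum_{\tau=1}^\Gamma\Phi(X_{t,\tau}+Q_t)=\Psi_{t+1}+\frac{\Phi(X_{t+1,\Gamma+1})-\Phi(Q_t)}\Gamma\ge\Psi_{t+1}-\frac{\Delta/\epsilon+2H}\Gamma.$$
Now apply Lemma 3(c) in each state to the rows of $(x,y,z)=(X_{t,\tau},Q_{t-1},Q_t)$, and average over $\tau$. By (4) and the last display,
$$\langle\pi-\pi_t,Q_t\rangle\le\Psi_t-\Psi_{t+1}+\frac{\Delta/\epsilon+2H}\Gamma+\epsilon\|Q_t-Q_{t-1}\|_*^2.\tag{7}$$

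Multiply (7) by $d_t$ and sum over $t$. By (6), the left side becomes the regret against $\pi$. By Section 5.2, the squared terms contribute at most $\epsilon H^2+4T\epsilon H^4(4H\epsilon+\rho_2)^2$. For the potential terms, summation by parts and Lemma 1(c) give
$$\sum_{t=1}^Td_t(\Psi_t-\Psi_{t+1})=-d_T\Psi_{T+1}+\sum_{t=2}^T(d_t-d_{t-1})\Psi_t\le\frac\Delta\epsilon+T\cdot HI_2\rho_2\cdot2H\Gamma.$$
Adding the contributions proves the bound. ∎

Substituting the parameters of Radanovic et al. (2019), with $\Gamma$ rounded to an integer, gives their main theorem.

**Theorem 2.** *Suppose that $\rho_2=O(T^{-\alpha})$ with $\alpha>0$. Run ExpDRBias with $\Gamma=\lceil\min\{T^{4\alpha/7},T\}\rceil$ and $\epsilon=\Gamma^{-1/4}$. Then*
$$R(T)=O\big(T^{\max\{1-\frac37\alpha,\ \frac14\}}\big).$$
*If the MDP is also $(\lambda,\mu)$-smooth, then*
$$\bar V\ge\frac\lambda{1+\mu}\mathrm{OPT}-O\big(T^{\max\{-\frac37\alpha,\ -\frac34\}}\big)-O(M^{-1}).$$

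*Proof.* Since $\Gamma\le2T^{4\alpha/7}$, we have $\rho_2=O(\Gamma^{-7/4})$. Every term inside the bracket of Theorem 1 is therefore $O(\Gamma^{-3/4})$. The two terms outside it are $O(\Gamma^{1/4})$, and $\Gamma\le T$. Thus $R(T)=O(T\Gamma^{-3/4})$, which is the first claim. Lemma 2 gives the second. ∎

If $\rho_2\le cT^{-\alpha}$, the constant in the regret bound is at most an absolute multiple of $\Delta+(1+c)^2H^6$. It does not depend on the number of states, and it has the order $\omega^6$ found in the original analysis.

## 6. Tightness and Scope

Nothing in this section is needed for the proof above.

**The Exponent Is Exact.** Take one state, a fixed partner with no effect, and two actions with rewards 1 and 0. Use the negative entropy as regularizer and the parameters of Theorem 2. Each window with $\tau\le1/\epsilon$ gives the worse action probability at least
$$\frac1{1+e^{\epsilon(\tau+1)}}\ge\frac1{1+e^2}.$$
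There are $\lfloor\Gamma^{1/4}\rfloor$ such windows among the $\Gamma$ in (4). Hence $R(T)=\Omega(T\Gamma^{-3/4})$, which matches Theorem 2 for every $\alpha>0$.

**A Weaker Mixing Assumption.** Radanovic et al. introduce (1) as a consequence of convergence to a stationary distribution. It is in fact a stronger condition: the deterministic chain $1\to2\to3\to3$ converges but violates (1). Our proof covers the weaker condition as well.

**Proposition 1.** *Assume only that, for each policy pair, all initial distributions converge to one stationary distribution. Then Lemma 1 holds for some finite $H\ge1$ depending on the MDP. Consequently, Lemma 2 and Theorems 1 and 2 hold.*

*Proof.* See Appendix E. ∎

**Abrupt Policies.** If $\mathcal A_1$ may change its policy abruptly, a familiar argument gives a better rate. By Lemma 1(c) and (3),
$$|\eta(\pi,\sigma)-\eta(\pi,\sigma')|\le\tfrac12(1+HI_2)\|\sigma-\sigma'\|\qquad\text{for every }\pi.$$
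Playing a best response to $\sigma_{t-1}$ therefore has regret at most $1+(1+HI_2)\rho_2T$. This is no substitute for Theorem 2, because best responses can jump between episodes. ExpDRBias was designed to prevent such jumps, as (5) confirms.

## 7. Related Work

**Experts in MDPs.** The model, the algorithm and Theorem 2 are due to Radanovic et al. (2019), and theirs is the only earlier proof that we know. Running one experts algorithm per state and analyzing it through (6) goes back to Even-Dar et al. (2009). Wei et al. (2020) also combine optimism with slowly changing $Q$-values, in a fixed but unknown MDP. Fei et al. (2020) analyze policy optimization with periodic restarts under changing rewards and fixed transitions. Li and Li (2019) bound dynamic regret by the total variation of the rewards, in the spirit of the last remark of Section 6.

**Potentials and Optimism.** Using the convex conjugate of the regularizer as a potential is classical (Cesa-Bianchi and Lugosi, 2006; Abernethy et al., 2014). Lemma 3(b) is the usual stability bound. Lemma 3(c) is a one-step form of the optimistic bounds of Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015), without the negative term that is needed for their results on games. Summation by parts against a drifting quantity is familiar from the analysis of dynamic regret (Zinkevich, 2003). The smoothness argument is that of Roughgarden (2009) and Syrgkanis et al. (2015), as adapted to MDPs by Radanovic et al.

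**Perturbation of Markov Chains.** Contraction in the span seminorm is textbook material (Puterman, 1994), and Lemma 1(c) is the ergodicity-coefficient bound of Seneta (1988). Kumar et al. (2024) likewise remove constants to obtain Lipschitz bounds for average-reward value functions. Appendix E uses a variant of the fundamental matrix, in the manner of Schweitzer (1968).

## 8. Conclusion

The main theorem on ExpDRBias reduces to inequality (7) and one summation by parts. The three main terms in the resulting bound come from replacing one window per episode, from the error in predicting the $Q$-values, and from the drift of the stationary distribution. The argument uses the exact $Q$-values of every episode. We have not examined how it behaves when they must be estimated.

## A. List of Appendices

Appendices B, C and D prove Lemmas 1, 2 and 3, respectively. Appendix E proves Proposition 1.

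## B. Proof of Lemma 1

Applying (1) to point masses shows that any two rows of $P_{\pi,\sigma}$ are within $2\gamma$ in $\ell_1$. By (3), it follows that $\|P_{\pi,\sigma}v\|_*\le\gamma\|v\|_*$ for every vector $v$.

(a) Equation (2) gives $\|h\|_*\le\frac12+\gamma\|h\|_*$, so $\|h\|_*\le H/2$. Hence $\|Q\|_*\le\|q\|_*\le\frac12+\frac H2\le H$.

(b) Let $\delta=\|\pi-\pi'\|+\|\sigma-\sigma'\|$, and let $q'$ belong to $(\pi',\sigma')$. Up to a constant, $q-q'$ equals $P(h-h')$. Write
$$h-h'=(q-q')_{\pi,\sigma}+\big[q'_{\pi,\sigma}-q'_{\pi',\sigma'}\big],\qquad Q-Q'=(q-q')_\sigma+\big[q'_\sigma-q'_{\sigma'}\big].$$
Changing one policy at a time and using (3) with $\|q'\|_*\le H$, we see that the entries of both square brackets are at most $H\delta$ in absolute value. The first identity then gives $\|h-h'\|_*\le\gamma\|h-h'\|_*+H\delta$, so $\|h-h'\|_*\le H^2\delta$. The second gives $\|Q-Q'\|_*\le H^2\delta+H\delta\le2H^2\delta$.

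(c) Put $d=d_{\pi,\sigma}$ and $d'=d_{\pi,\sigma'}$. By stationarity,
$$d-d'=(d-d')P_{\pi,\sigma}+d'(P_{\pi,\sigma}-P_{\pi,\sigma'}).$$
Thus $\|d-d'\|_1\le\gamma\|d-d'\|_1+I_2\|\sigma-\sigma'\|$, which rearranges to the claim. ∎

## C. Proof of Lemma 2

By (2), $r_{\pi,\sigma}=\eta+h-P_{\pi,\sigma}h$, so the sum defining $V$ telescopes. With (3) and Lemma 1(a),
$$|V(\pi,\sigma)-\eta(\pi,\sigma)|=\frac1M\big|(\nu-\nu P_{\pi,\sigma}^M)h\big|\le\frac HM.$$
Let $\bar\eta=\frac1T\sum_t\eta(\pi_t,\sigma_t)$. Then $\bar V\ge\bar\eta-H/M$ and $\eta^*\ge\mathrm{OPT}-H/M$. Taking $\pi^*$ as the comparator and using smoothness gives
$$\bar\eta+\frac{R(T)}T\ge\frac1T\sum_{t=1}^T\eta(\pi^*,\sigma_t)\ge\lambda\eta^*-\mu\bar\eta.$$
Solve for $\bar\eta$ and substitute the two preceding bounds. ∎

## D. Proof of Lemma 3

(a) Taking $w=u$ gives $\Phi_u(x)\ge-\Delta/\epsilon$. By (3), $|(w-u)\cdot x|\le2\|x\|_*$ for every $w$. Since $\max_w\{-\mathcal R(w)/\epsilon\}=0$, the second bound follows.

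(b) Let $w=W(x)$ and $w'=W(y)$. Because $w$ maximizes a $(1/\epsilon)$-strongly concave function,
$$w\cdot x-\frac{\mathcal R(w)}\epsilon\ge w'\cdot x-\frac{\mathcal R(w')}\epsilon+\frac{\|w-w'\|_1^2}{2\epsilon}.$$
Add the same inequality with $(x,w)$ and $(y,w')$ exchanged, and apply (3):
$$\frac{\|w-w'\|_1^2}\epsilon\le(w-w')\cdot(x-y)\le\|w-w'\|_1\|x-y\|_*.$$

(c) Now let $w=W(x+y)$ and $w'=W(x+z)$, and put $F(v)=(v-u)\cdot x-\mathcal R(v)/\epsilon$. The optimality of $w$ gives
$$F(w')\le F(w)+(w-w')\cdot y\le\Phi_u(x)+(w-w')\cdot y.$$
Therefore
$$\Phi_u(x+z)=F(w')+(w'-u)\cdot z\le\Phi_u(x)+(w-u)\cdot z+(w'-w)\cdot(z-y).$$
By (3) and part (b), the last term is at most $\epsilon\|z-y\|_*^2$. ∎

## E. Proof of Proposition 1

A convergent finite chain converges geometrically, so the values of Section 2.3 are still defined and satisfy (2). Let $\mathbf 1$ be the all-ones column vector, and put $N=\mathrm{Id}-P_{\pi,\sigma}+\mathbf 1\nu$.

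The matrix $N$ is invertible. Indeed, if $Nv=0$, then multiplying by $d_{\pi,\sigma}$ gives $\nu v=0$. Hence $v=P_{\pi,\sigma}^mv$ for all $m$. Letting $m\to\infty$ shows that $v$ is constant, and so $v=0$.

By Cramer's rule, $N^{-1}$ is a rational function of $(\pi,\sigma)$ with no pole on the compact convex set of policy pairs. It is therefore bounded and Lipschitz on that set. By (2) and $N\mathbf 1=\mathbf 1$, the vector $h$ equals $N^{-1}r_{\pi,\sigma}$ up to a constant. This gives parts (a) and (b) of Lemma 1 for all sufficiently large $H$. Part (c) follows from
$$d_{\pi,\sigma}-d_{\pi,\sigma'}=d_{\pi,\sigma'}(P_{\pi,\sigma}-P_{\pi,\sigma'})N^{-1}.$$
Apart from the existence of the stationary distributions and values, the proofs of Lemma 2 and Theorems 1 and 2 use (1) only through Lemma 1. They therefore apply unchanged. ∎
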